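# MONOTONIC KNOWLEDGE IS PAIRWISE OR FORCES INTEGRATED GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An explanation should agree with the domain knowledge built into a model. Integrated Gradients (IG) agrees with every rule of the form "the prediction does not decrease in direction $u$". However, it needs derivatives along a segment, which a model of counts does not have. Shapley-type substitutes are known for special rules. We determine all finite systems of rules that admit any substitute. For a connected system and an explicand in general position, exactly one of two things happens. Either a linear change of variables turns every rule into individual or pairwise monotonicity and places the explicand above the baseline, or IG is the only linear, complete method that preserves the rules. The second case is characterized by two obstructions, in dimensions two and three. We deduce exact existence criteria for count features and for formulas with finitely many model evaluations. In both settings, whenever some method works, a Shapley value works. These results persist when linearity is replaced by a comparison axiom.

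## 1 INTRODUCTION

Attribution methods divide a prediction among the input features. The two main axiomatic methods are the Shapley value (Shapley, 1953; Sundararajan & Najmi, 2020) and Integrated Gradients (Aumann & Shapley, 1974; Sundararajan et al., 2017).

Models used in lending and criminal justice also obey domain knowledge. A late payment must not lower predicted risk, and a long delay must count at least as much as a short one. Anonymous (n.d.) asks to what extent attributions can reflect such knowledge. That paper shows that the baseline Shapley value (BShap) violates pairwise monotonicity, and that IG on discrete features depends on an arbitrary interpolation. Its remedy, MShap, covers a chain of features that all lie above the baseline. More complex structures and other kinds of knowledge are left open.

We answer the following question: **Which monotonic knowledge can be preserved by anything other than IG?** We allow any finite system of directional rules, including hierarchies, exchange rates and comparisons of bundles.

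Up to a change of variables, the answer is pairwise monotonicity with the explicand above the baseline. These two restrictions look like conveniences, but they mark the limit of what any method other than IG can do (Theorem 3.4). There are three main consequences.

- For count features, and for finite formulas on real features, we decide exactly when a method exists (Theorems 4.1 and 4.2).
- On $n$ features, $n+2$ monotonic rules characterize IG, and $n+1$ never do (Corollary 3.5).
- A hierarchy of count features can be explained from every baseline if and only if its Hasse diagram is a cactus. On real features, a finite formula such as MShap always exists if and only if the diagram is a tree (Corollary 6.2).

**Related Work.** Chen (2023), Chen et al. (2024) and Chen & Guo (2026) test particular methods against domain knowledge, and Gupta et al. (2020) train models under multidimensional shape constraints. In cost sharing, Friedman & Moulin (1999) and Wang (1999) describe the additive methods that respect individual monotonicity. Our positive results for counts use the discrete Aumann–Shapley method of Moulin (1995), characterized by Sprumont (2005). The new part is the converse: where no change of variables makes that method applicable, every method fails.

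IG has been characterized through rescaling invariance and proportionality (Billera & Heath, 1982; Mirman & Tauman, 1982), and through comparisons of different partial derivatives of different models (Young, 1985). Lundstrom & Razaviyayn (2023) establish such results for machine learning. Our characterization uses finitely many sign conditions at a single explicand, and it identifies exactly which sets of conditions suffice. We know of no earlier classification of this kind.

## 2 PRELIMINARIES

### 2.1 ATTRIBUTION

Translate the baseline to $0$, so that $x\in\mathbb R^n$ is the explicand minus the baseline. Its coordinates may have either sign. Models are smooth functions on $\mathbb R^n$ unless stated otherwise.

We record an explanation of $f$ at $x$ by its vector $p(f)$ of *average attributions*: feature $i$ receives $x_ip_i(f)$. In this notation,
$$\mathrm{IG}(f)=\int_0^1\nabla f(tx)\,dt .$$

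**Definition 2.1** (Unit Shapley value). Let $b_1,\dots,b_n$ be a basis with $x=\sum m_ib_i$ for positive integers $m_i$. Form a game with $m_i$ players of type $i$, in which a coalition with $k_i$ players of each type is worth $f(\sum k_ib_i)-f(0)$. *UShap* sets $\langle p(f),b_i\rangle$ equal to the Shapley value of one player of type $i$.

In the standard basis, this is the discrete Aumann–Shapley method.

### 2.2 MONOTONIC RULES

A *rule* is a nonzero vector $u$. A model *obeys* $u$ if $\partial_uf\ge0$ everywhere.

**Example 2.2.** Individual monotonicity is the rule $e_i$. Strong pairwise monotonicity is $e_i-e_j$, and joint monotonicity is $e_i+e_j$. The statement that one felony weighs at least as much as two misdemeanors is $e_1-2e_2$.

Throughout, $U$ is a finite set of rules spanning $\mathbb R^n$. It is *connected* if it cannot be split into two nonempty sets whose spans meet only in $0$. Every $U$ splits into connected components, whose spans form a direct sum.

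The explicand is in *general position* if it lies in no proper subspace spanned by rules. This excludes finitely many hyperplanes. It is automatic when $x>0$ and the rules are individual or pairwise. A *system* is a pair $(U,x)$ with $x$ in general position.

### 2.3 AXIOMS

A *method* for $U$ at $x$ is a map $p$ with the following properties.

- **Linearity:** $p(f)$ is linear in $f$.
- **Completeness:** $\langle p(f),x\rangle=f(x)-f(0)$.
- **Preservation:** for each $u\in U$, if $f$ obeys $u$ then $\langle p(f),u\rangle\ge0$.

For $x>0$, preservation of $e_i$ and of $e_i-e_j$ are the average individual and average strong pairwise monotonicity axioms (AIM and ASPM) of Anonymous (n.d.). IG preserves every rule. We assume no symmetry, continuity or relation between different explicands.

## 3 PRESERVATION OF MONOTONIC RULES

### 3.1 PAIRWISE SYSTEMS AND OBSTRUCTIONS

**Definition 3.1** (Pairwise system). A system is *pairwise* if there is a basis $b_1,\dots,b_n$ such that $x=\sum m_ib_i$ with all $m_i>0$, and every rule is parallel to some $b_i-b_j$ with $0\le i,j\le n$. Here $b_0=0$.

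**Example 3.2.** Suppose $u_0+\dots+u_n=0$ is the only linear relation among $n+1$ rules. Write $x=\sum c_iu_i$. General position means that the $c_i$ are distinct, so relabel to get $c_0>\dots>c_n$. The system is pairwise, with $b_i=u_0+\dots+u_{i-1}$ and $m_i=c_{i-1}-c_i$.

A *quotient* of a system is its image in $\mathbb R^n/W$, where $W$ is a proper subspace spanned by rules, possibly $\{0\}$. Rules in $W$ are discarded. A quotient is again a system.

**Definition 3.3** (Obstructions). A *fan* is a two-dimensional quotient with four pairwise nonparallel rules. A *split diamond* is a three-dimensional quotient with a basis $u,a,b$ such that each of $u,a,b,u-a,u-b$ is parallel to a rule, and $x=\gamma u+\alpha a+\beta b$ satisfies
$$\gamma(\gamma+\alpha)(\gamma+\beta)(\gamma+\alpha+\beta)<0. \tag{1}$$

### 3.2 THE CLASSIFICATION

The proofs for this section are in Appendices A.1–A.3.

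**Theorem 3.4.** *For a connected system with $n\ge2$, the following are equivalent.*

*(a) There is a method other than IG.*

*(b) The system has no fan and no split diamond.*

*(c) The system is pairwise.*

The idea is that a method averages $\partial_uf$ against one probability measure for each rule $u$. Completeness fixes the second moments of these measures in many directions. An obstruction fixes enough of them to confine a measure to a hyperplane, and connectedness then confines all of them to the segment $[0,x]$. Without obstructions, an extremal argument recovers the basis of Definition 3.1.

**Corollary 3.5.** *Let $n\ge2$ and $U=\{e_1,\dots,e_n,\ e_1-e_2,\ e_1+\dots+e_n\}$. At every $x$ in general position, IG is the only method. In contrast, every system with at most $n+1$ rules has another method, as does every disconnected system.*

## 4 COUNT FEATURES AND FINITE FORMULAS

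The proofs for this section and the next are in Appendix A.4.

### 4.1 EXISTENCE

For count features, $x$ and the rules lie in $\mathbb Z^n$, and models are arbitrary functions on $\mathbb Z^n$. A model obeys $u$ if $f(z+u)\ge f(z)$ for all $z$. A *count method* satisfies the three axioms on these models.

**Theorem 4.1.** *An integer system has a count method if and only if it is pairwise with respect to a basis for which all $m_i$ are integers and every rule has a nonzero integer multiple of the form $b_i-b_j$. In that case UShap is a count method.*

For real features, call a method *finite* if there is a finite set $X$, which may depend on $x$, such that $p(f)$ is determined by $f|_X$. BShap and MShap use only finitely many values in this sense.

**Theorem 4.2.** *A system has a finite method if and only if it is pairwise with respect to a basis for which all $m_i$ are integers. In that case UShap is a finite method.*

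### 4.2 METHODS DEFINED ONLY ON MONOTONIC MODELS

MShap is required to work only on models that obey all its rules. Such a restriction does not avoid our impossibility results.

Call $U$ *exposed* if some linear function is positive on $U$ and, for each $u\in U$, some linear function $\ell_u$ vanishes at $u$ and is positive on the other rules. Fix a compact box containing $0$ and $x$. Consider smooth models on the box, or arbitrary models on its integer points.

**Proposition 4.3.** *Let $U$ be exposed, and let $p$ be defined on the models that obey every rule. Suppose $p$ is additive, positively homogeneous and complete. Suppose also that $\langle p(f),u\rangle\ge0$ for each $u\in U$, with equality when $f$ is constant along $u$. Then $p$ extends to a method, respectively a count method, on all models.*

The equality clause corresponds to the dummy(b) and symmetry(b) axioms of Anonymous (n.d.).

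## 5 METHODS WITHOUT LINEARITY

The following axiom is in the spirit of Young (1985).

**Definition 5.1** (Comparison). We have $p(0)=0$, and for each $u\in U$, if $f-g$ obeys $u$ then $\langle p(f),u\rangle\ge\langle p(g),u\rangle$.

**Theorem 5.2.** *Theorems 3.4, 4.1 and 4.2 remain true if linearity and preservation are replaced by comparison.*

## 6 EXAMPLES

Put $e_0=0$ and $x_0=-(x_1+\dots+x_n)$. The proofs are in Appendix A.5.

### 6.1 CREDIT SCORING: GENERAL BASELINES

**Corollary 6.1.** *Let $n\ge2$, let $U$ consist of all individual and pairwise rules, and let $x$ be in general position. A method other than IG exists if and only if exactly one of $x_0,\dots,x_n$ is negative or exactly one is positive. For integer $x$, the same condition decides whether a count method exists.*

Let three features count long, medium and short payment delays. Compare an applicant with record $(0,2,2)$ to a reference applicant with record $(1,0,0)$. Then $(x_0,\dots,x_3)=(-3,-1,2,2)$. No linear, complete method on counts preserves individual and pairwise monotonicity for this comparison.

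### 6.2 RECIDIVISM: HIERARCHIES OF OFFENSES

A *hierarchy* is a partial order on the features. Adjoin a least element $0$, and let $G$ be the undirected Hasse diagram. The rules are $e_i-e_j$, where $i$ covers $j$. A *cactus* is a connected graph whose blocks are edges or cycles.

**Corollary 6.2.** *For any hierarchy:*

*(i) a count method exists at every $x\in\mathbb Z^n$ if and only if $G$ is a cactus;*

*(ii) a finite method exists at every real $x>0$ if and only if $G$ is a tree.*

*Both impossibility statements also hold for the restricted methods of Proposition 4.3.*

Suppose a felony outweighs each of several incomparable kinds of misdemeanor. With two kinds, $G$ is a cycle, so MShap already has no finite analogue on real features. With three kinds, $G=K_{2,3}$, and for some baselines no count method exists.

## 7 CONCLUSION AND DISCUSSION

We have classified the directional knowledge that can be preserved without IG. On count features it must be pairwise in suitable coordinates, and then the Shapley value of the individual units preserves it.

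General position cannot be dropped from Theorem 3.4. At $x=(1,1)$, BShap preserves all of $e_1,e_2,e_1\pm e_2$. We do not classify such exceptional explicands, although a method meant for all explicands must in particular handle the general ones. We also do not treat rules that depend on position, such as weak pairwise monotonicity.

## A APPENDIX

### A.1 FROM METHODS TO THE ABSENCE OF OBSTRUCTIONS

We work in a real vector space $V$ and regard $p(f)$ as a linear functional. Preserving $u$ is equivalent to preserving any nonzero multiple of $u$, so rules may be rescaled, including by negative numbers.

A *clock* is a linear functional $T$ with $T(x)=1$ whose kernel is spanned by rules. By general position, every hyperplane spanned by rules is the kernel of exactly one clock. Let $\lambda$ be the uniform probability measure on $[0,x]$.

The first lemma is a representation of a kind standard in cost sharing (Samet & Tauman, 1982; Friedman & Moulin, 1999).

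**Lemma A.1.** *Let $p$ be a method. For each rule $u$ there is a unique compactly supported positive measure $\mu_u$ with $\langle p(f),u\rangle=\int\partial_uf\,d\mu_u$. For every clock $T$ and smooth $\psi$,*
$$p(\psi\circ T)=(\psi(1)-\psi(0))\,T. \tag{2}$$
*If $T(u)\ne0$, then $T$ is uniformly distributed on $[0,1]$ under $\mu_u$.*

*Proof.* If $\partial_uf=0$, preservation applied to $\pm f$ gives $\langle p(f),u\rangle=0$. Since $\partial_u$ maps $C^\infty(V)$ onto itself, $L(\partial_uf)=\langle p(f),u\rangle$ defines a positive linear functional on $C^\infty(V)$. On compactly supported functions, $L$ is given by a unique Radon measure $\mu_u$.

Using cutoffs, $\int g\,d\mu_u\le L(g)<\infty$ for every smooth $g\ge0$. Hence $\mu_u$ has compact support, since otherwise a locally finite sum of tall bumps would have infinite integral. If a cutoff $0\le\chi_R\le1$ equals $1$ on the ball of radius $R$, then $|(1-\chi_R)g|\le R^{-2}|z|^2(1+g^2)$. So $L(g)=\lim_R L(\chi_Rg)=\int g\,d\mu_u$ for all smooth $g$.

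The functional $p(\psi\circ T)$ vanishes on the rules in $\ker T$, so it is a multiple of $T$. Completeness gives (2). Evaluating at $u$ gives $\int\psi'(T)\,d\mu_u=\psi(1)-\psi(0)$ for all $\psi$. ∎

Thus $p=\mathrm{IG}$ if and only if $\mu_u=\lambda$ for all $u$ in some basis of rules.

For a quotient map $\pi:V\to V/W$, the functional $p(f\circ\pi)$ vanishes on $W$. It therefore defines a method $p^W$ on the quotient, with measures $\pi_*\mu_u$.

**Lemma A.2.** *Let $B$ be a basis of rules, scaled so that $x=\sum_{w\in B}w$, with coordinate functionals $T_w$. For distinct $u,v\in B$, put $D=T_u-T_v$ and $W=\operatorname{span}(B\setminus\{u,v\})$. The following are equivalent: (i) $\int D^2d\mu_u=0$; (ii) $\mu_u=\mu_v$; (iii) $p^W=\mathrm{IG}$.*

*Proof.* Since $D(x)=D(0)=0$, completeness gives
$$\sum_{w\in B}\int\partial_wf\,d\mu_w=0\quad\text{whenever } f \text{ is a smooth multiple of } D. \tag{3}$$

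Assume (i). Taking $f=D^3$ shows that $D$ also vanishes on the support of $\mu_v$. For $w\ne u,v$, taking $f=D^2T_w$ then gives $\int D^2d\mu_w=0$. Now $f=Dg$ gives $\int g\,d\mu_u=\int g\,d\mu_v$, which is (ii). Conversely, (ii) and $f=D^2T_u$ give (i).

Under (i) and (ii), both projected measures lie on the line through $\pi x$. The clock $T_u$ is uniform under them, so they equal $\pi_*\lambda$. This is (iii). Finally, (iii) clearly implies (i). ∎

**Lemma A.3.** *If $U$ is connected and $p^W=\mathrm{IG}$ for one two-dimensional quotient, then $p=\mathrm{IG}$.*

*Proof.* Whenever $p^W=\mathrm{IG}$ in dimension two, all rules outside $W$ have the same measure. Indeed, Lemma A.2 applies to any two that are independent modulo $W$, and two parallel ones can each be compared with a third.

Let $\mu$ be this common measure for the given $W$, and let $F$ be the set of all rules with measure $\mu$. Choose a basis $B_F\subseteq F$ of its span and extend it to a basis $B$ of rules. Note that $|B_F|\ge2$.

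Suppose a rule $w$ has a nonzero coordinate at some $u\in B_F$. Pick $v\in B_F\setminus\{u\}$ and put $W'=\operatorname{span}(B\setminus\{u,v\})$. Lemma A.2 gives $p^{W'}=\mathrm{IG}$. As $w\notin W'$, the first paragraph gives $w\in F$.

So every rule lies in $F$ or in $\operatorname{span}(B\setminus B_F)$, and connectedness forces $B=B_F$. By Lemma A.2, all the clocks $T_u$ with $u\in B$ agree on the support of $\mu$. Hence $\mu=\lambda$. ∎

**Lemma A.4.** *If $p^W\ne\mathrm{IG}$ for every two-dimensional quotient, the system has no obstruction.*

*Proof.* Work first in a two-dimensional quotient. The functionals with $T(x)=1$ form an affine line, which carries one clock for each direction of rules. On this line,
$$\varphi_u(T)=\int T^2d\mu_u-\tfrac13$$
is a quadratic polynomial. Its leading coefficient is positive by Lemma A.2. By Lemma A.1, it vanishes at every clock except the one that annihilates $u$. So there are at most three clocks, and there is no fan. Moreover, if there are three clocks and $T(u)=0$, then $\varphi_u(T)$ is negative when $T$ lies between the other two, and positive otherwise.

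Now take $u,a,b$ in a three-dimensional quotient as in Definition 3.3, with dual basis $\xi_u,\xi_a,\xi_b$. In the further quotient by $a$, the clocks are
$$T=\frac{\xi_b}{\beta},\qquad T'=\frac{\xi_u}{\gamma},\qquad T''=\frac{\xi_u+\xi_b}{\gamma+\beta}.$$
Since $\beta T=(\gamma+\beta)T''-\gamma T'$, the clock $T$ lies between the others exactly when $\gamma(\gamma+\beta)<0$. Thus $\varphi_u(T)$ has the sign of $\gamma(\gamma+\beta)$.

In the quotient by $u-a$, the same computation applies with $\xi_u+\xi_a$ in place of $\xi_u$. The same number $\varphi_u(T)$ therefore has the sign of $(\gamma+\alpha)(\gamma+\alpha+\beta)$. This rules out (1). ∎

### A.2 RECOVERING THE PAIRWISE BASIS

Call a system *unimodular* if every hyperplane spanned by rules is the kernel of a functional with values in $\{0,\pm1\}$ on $U$.

We use one classical result. If the column matroid of a real matrix has no $U_{2,4}$ minor, then row operations and nonzero column scalings make the matrix totally unimodular (Tutte, 1958; Brylawski & Lucas, 1976; see Oxley, 2011, §§6.5–6.6). Having no $U_{2,4}$ minor is the same as having no fan. So a system without a fan becomes unimodular after rescaling its rules, the required functionals being determinants.

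In a unimodular system, each hyperplane spanned by rules has exactly one such functional $C$ with $C(x)>0$. We call it a *cut*. Quotients are unimodular, and the cuts of $V/W$ are the cuts that vanish on $W$.

**Lemma A.5.** *In a unimodular system without obstructions, let $P$ be a cut maximizing $P(x)$. Then $P(u)C(u)\ge0$ for every cut $C$ and every rule $u$.*

*Proof.* We induct on $n$. The case $n=1$ is trivial. Call a cut *good* if it and $P$ vanish on a common rule. Good cuts satisfy the claim, by induction in the quotient by that rule.

Suppose the claim fails for $C$ and $u$. Changing the sign of $u$ if necessary, we have $P(u)=1$ and $C(u)=-1$. The cut $C$ is not good.

If $n=2$, then $P+C$ vanishes at $u$ and equals $\pm1$ on a rule in $\ker P$. So $P+C$ is a cut, contradicting maximality.

Let $n\ge3$. Choose a basis $A$ of $\ker C$ consisting of rules. Since $C$ is not good, we may choose signs so that $P=1$ on $A$. The basis $A\cup\{u\}$ has dual basis $(\zeta_a)_{a\in A}$ together with $Q=-C$, and
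$$P=Q+\sum_{a\in A}\zeta_a. \tag{4}$$

Fix $a\in A$ and pass to the two-dimensional quotient by $A\setminus\{a\}$. The rules in $\ker P$ span this quotient, because $A\setminus\{a\}$ contains a vector outside $\ker P$. None of them becomes zero or parallel to $a$, because $C$ vanishes on none of them. Since there is no fan, the quotient has exactly three directions: that of $a$, that of $u$, and a third. The rules in $\ker P$ occupy precisely the last two.

The cuts vanishing on these two directions are therefore good, and hence nonnegative at $a$ and $u$. This identifies them as $\zeta_a$ and $\zeta_a+Q$. In particular,
$$\zeta_a(x)>0,\qquad \zeta_a(x)+Q(x)>0. \tag{5}$$

Choose the sign of each rule $w\in\ker P$ so that $Q(w)=1$. We have shown that $\zeta_a(w)\in\{0,-1\}$ for all $a$, and that for each $a$ some such $w$ has $\zeta_a(w)=-1$. By (4), $\sum_a\zeta_a(w)=-1$. Hence $u-a$ is a rule, up to sign, for every $a\in A$.

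Take distinct $a,b\in A$ and pass to the quotient by the rest of $A$. There $\gamma=Q(x)<0$, while (5) makes the other three factors in (1) positive. This is a split diamond, a contradiction. ∎

When every rule is parallel to some $b_i-b_j$, we view the rules as edges of a graph on $\{0,\dots,n\}$. This graph is connected because $U$ spans. If $U$ is connected and $n\ge2$, the graph is 2-connected, since a cut vertex would split the rules into two sets with independent spans.

**Lemma A.6.** *A unimodular system without obstructions has a basis $b_1,\dots,b_n$ such that every rule equals some $b_i-b_j$ and every coordinate functional is a cut. In particular, the system is pairwise. The basis can be taken to be a union of such bases for the components.*

*Proof.* We induct on $n$. The case $n=1$ is trivial. If $U$ is disconnected, identify each component with the quotient by the others and take the union of the resulting bases.

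Let $U$ be connected with $n\ge2$. Take $P$ from Lemma A.5 and a rule $e$, signed so that $P(e)=1$. Induction in the quotient by $e$ gives coordinate functionals $R_2,\dots,R_n$, which are cuts vanishing at $e$. Put
$$R_1=P-R_2-\dots-R_n .$$
Since $R_1(e)=1$, the $R_i$ form a basis of $V^*$. Let $b_1,\dots,b_n$ be the dual basis, so that $e=b_1$.

Let $u$ be a rule not parallel to $e$. By induction, $(R_2(u),\dots,R_n(u))$ is a signed unit vector or a difference of two unit vectors.

- If $P(u)=1$, Lemma A.5 makes this vector nonnegative, so it is a unit vector. Then $R_1(u)=0$ and $u=b_i$ for some $i$. The case $P(u)=-1$ is symmetric.
- If $P(u)=0$, the $n$ coordinates of $u$ sum to zero. Then $u=b_i-b_j$ with $i,j\ge1$.

It remains to show that $R_1$ is a cut. The graph is 2-connected, so the edges avoiding vertex $1$ span $\ker R_1$. Hence $R_1$ or $-R_1$ is a cut. As $P(e)R_1(e)=1$, Lemma A.5 shows that it is $R_1$. ∎

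### A.3 CONSTRUCTING A SECOND METHOD

**Lemma A.7.** *Every pairwise system with $n\ge2$ has a method other than IG.*

*Proof.* The $m_i$ may be incommensurable, so UShap need not be available. Work in the coordinates of the basis, where $x=(m_1,\dots,m_n)$. Put $\Delta=\sum m_i\partial_i^2$ and $\partial_x=\sum m_i\partial_i$.

Let $Y$ be uniform on the solid ellipsoid $\sum y_i^2/m_i\le1$. Put $K=\frac12(1-\sum Y_i^2/m_i)$ and $\eta_i=Y_i/m_i$, with the conventions $\eta_0=0$ and $\partial_0=0$. Integration by parts gives
$$s\,\mathbb E[K\,\partial_ig(z+sY)]=\mathbb E[\eta_i\,g(z+sY)],$$
and consequently
$$s\,\mathbb E[K\,\Delta g(z+sY)]=\partial_s\,\mathbb E\,g(z+sY).$$

Let $c=2\max_i m_i^{-1/2}$ and $\omega(t,s)=\min(t,1-t)-cs$. Let $\Omega$ be the triangle where $s>0$ and $\omega>0$. Define
$$H(g)=\iint_\Omega\omega\,s\,\mathbb E[K\,g(tx+sY)]\,ds\,dt,$$
$$p_i(f)=\mathrm{IG}_i(f)+H(\Delta\partial_if-\partial_x\partial_i^2f).$$
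This map is linear. It is complete because $\sum m_i(\Delta\partial_i-\partial_x\partial_i^2)=0$.

Put $p_0=0$ and $g=(\partial_i-\partial_j)f$. Then
$$p_i(f)-p_j(f)=\int_0^1g(tx)\,dt+H(\Delta g)-H\big(\partial_x(\partial_i+\partial_j)g\big).$$
Apply the two identities, then integrate by parts in $s$ in the second term and in $t$ in the third. The right side becomes
$$\int_0^1(1-\omega(t,0))\,g(tx)\,dt+\iint_\Omega\mathbb E\big[\big(c+(\eta_i+\eta_j)\,\partial_t\omega\big)\,g(tx+sY)\big]\,ds\,dt .$$
Both weights are nonnegative, since $\omega\le\frac12$, $|\partial_t\omega|\le1$ and $|\eta_i|\le c/2$. So every $b_i-b_j$ is preserved.

Finally, take a nonzero linear function $D=\sum d_iz_i$ with $D(x)=0$. Then $p_i(D^3)-\mathrm{IG}_i(D^3)=6d_i\,H(1)\sum_km_kd_k^2$, which is nonzero for some $i$. ∎

*Proof of Theorem 3.4.* Lemmas A.3 and A.4 give (a)⇒(b). Rescaling and Lemma A.6 give (b)⇒(c). Lemma A.7 gives (c)⇒(a). ∎

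*Proof of Corollary 3.5.* The given $U$ is connected, because $e_1,\dots,e_n$ and their sum form a minimal dependent set that spans. Its quotient by $e_3,\dots,e_n$ is a fan.

If a system is disconnected, write $V=V_1\oplus V_2$ and $x=x^1+x^2$ accordingly. Average $\partial_uf$ over $[0,x^1]$ for $u\in V_1$, and over $[x^1,x]$ for $u\in V_2$. This is a method other than IG. A connected system with at most $n+1$ rules is, after rescaling, that of Example 3.2, so Lemma A.7 applies. ∎

### A.4 PROOFS FOR SECTIONS 4 AND 5

**Lemma A.8.** *For UShap and $i\neq j$, the number $\langle p(f),b_i-b_j\rangle$ is a fixed nonnegative combination of differences $f(z+b_i-b_j)-f(z)$, with $z$ in the lattice generated by the basis.*

*Proof.* If $i$ or $j$ is $0$, this is the formula for the Shapley value. Otherwise fix one player of each type, and pair each ordering with the ordering that exchanges them. The marginal contribution of the first player in the former, minus that of the second player in the latter, is such a difference. Average over orderings. ∎

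**Lemma A.9.** *Suppose a method is determined by $f|_X$, where either $X$ is finite, or $X=\mathbb Z^n$ and $U\subset\mathbb Z^n$. Then the system has no obstruction.*

*Proof.* In each two-dimensional quotient, $\pi X$ is finite or a lattice. Choose a bump $\chi\ge0$ that vanishes on $\pi X$ and is positive somewhere on $[0,\pi x]$. Choose a nonzero linear $D$ with $D(\pi x)=0$. Then $p^W(D\chi)=0$, whereas $\mathrm{IG}(D\chi)$ is a positive multiple of $D$. Apply Lemma A.4. ∎

*Proof of Theorem 4.1.* Under the stated condition all $b_i$ lie in $\mathbb Z^n$, because the graph is connected. Lemma A.8 then shows that UShap is a count method.

Conversely, let $p$ be a count method. Applied to restrictions of smooth models, it is a method. By Lemmas A.9 and A.6, each component is pairwise.

Moreover, $x$ is an integer combination of every basis $B\subseteq U$ of the original, unscaled rules. To see this, let $f$ be the indicator of the lattice generated by $B$. Both $f$ and $-f$ obey every rule in $B$. So $p(f)=0$, and $f(x)=f(0)=1$.

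Fix a component with its graph, and put $m_0=-\sum_{i\ge1}m_i$. Let $u$ be a rule with $\kappa u=b_s-b_t$. The graph has two vertices or is 2-connected. Its vertices can therefore be ordered from $s$ to $t$ so that every other vertex has both an earlier and a later neighbor (Lempel et al., 1967).

Each proper nonempty initial segment $S$ is then connected, and so is its complement. Spanning trees of both, together with $u$ and bases of the other components, form a basis of rules. The coefficient of $u$ in $x$ in this basis is $\kappa\sum_{v\in S}m_v$, so this number is an integer. Taking differences, and using that the $m_v$ sum to zero, gives $\kappa m_v\in\mathbb Z$ for every vertex $v$.

Hence we can rescale the component's basis so that its $m_i$ are positive integers with greatest common divisor $1$. The products $\kappa m_v$ are unchanged, so now $\kappa\in\mathbb Z$ for every rule. ∎

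*Proof of Theorem 4.2.* Sufficiency follows from Lemma A.8. For necessity, apply Lemmas A.9 and A.6 with any unimodular scaling. It suffices to show that the $m_i$ within each component are commensurable. We use additive functions, as in the standard proof of Dehn's (1903) theorem on tiling rectangles by squares.

Any function agrees on a finite set with a smooth one. So $p$ extends linearly to all functions, and (2) holds for arbitrary $\psi$. Let $R_1,\dots,R_k$ be the coordinates of a component with $k\ge2$, and put $R=\sum R_i$ and $M=\sum m_i$. By 2-connectedness, each $R_i/m_i$ and $R/M$ is a clock.

For $\mathbb Q$-linear $\psi:\mathbb R\to\mathbb R$ we have $\psi\circ R=\sum\psi\circ R_i$. Applying $p$ gives
$$\frac{\psi(M)}{M}R=\sum_i\frac{\psi(m_i)}{m_i}R_i .$$
If $m_i/M$ were irrational, we could choose $\psi(M)=0$ and $\psi(m_i)=1$, a contradiction. ∎

*Proof of Proposition 4.3.* Let $\ell$ be linear and positive on $U$. For any model $f$ on the box, $f+M\ell$ obeys all rules when $M$ is large. So $p(f)=p(f+M\ell)-p(M\ell)$ is a well-defined, linear and complete extension.

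If $f$ obeys $u$, then $f+M\ell_u$ obeys all rules for large $M$, and $\langle p(\ell_u),u\rangle=0$. Hence $\langle p(f),u\rangle=\langle p(f+M\ell_u),u\rangle\ge0$. Now compose with restriction to the box. If $p$ was determined by values on a finite set, so is the extension. ∎

*Proof of Theorem 5.2.* Linear methods satisfy comparison, so the existence statements persist. For the converses we linearize a Lipschitz map, a device familiar from Lindenstrauss (1964).

Let $p$ be complete and satisfy comparison. Use coordinates in a basis $B$ of rules scaled so that $x=\sum_{u\in B}u$. Given a smooth $k$, put
$$h(z)=\Phi\Big(\sum e^{z_i}\Big)-\Phi\Big(\sum e^{-z_i}\Big),$$
with $\Phi'$ positive and increasing. For $r=\max_i|z_i|$ we have $\partial_ih(z)\ge e^{-r}\Phi'(e^r)$. So if $\Phi'$ grows fast enough, $h\pm k$ and $h$ obey every rule in $B$.

For any model $g$, any $t\ge0$ and any $u\in B$,
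$$\langle p(g+tk)-p(g),u\rangle\le\langle p(g+th)-p(g),u\rangle\le t\,(h(x)-h(0)).$$
The second inequality holds because the $n$ middle terms are nonnegative and sum to the right side. The same bound holds for $-k$. Thus $p$ is Lipschitz in direction $k$ with a constant depending only on $k$. In particular, it is Lipschitz on every finite-dimensional space $E$ of models.

Fix a model $f_0$, a vector $v$ and $\varepsilon>0$, and let $E\ni f_0$. By Rademacher's theorem, $p|_E$ is differentiable almost everywhere. At some point its derivative $q_E$ satisfies
$$\langle q_E(f_0),v\rangle\ge\langle p(f_0),v\rangle-\varepsilon. \tag{6}$$
Otherwise, Fubini's theorem and continuity would give $\langle p(g+f_0)-p(g),v\rangle\le\langle p(f_0),v\rangle-\varepsilon$ for all $g\in E$, which fails at $g=0$.

Each $q_E$ satisfies the three axioms on $E$, and $q_E(k)$ is bounded independently of $E$. By Tychonoff's theorem, a subnet over increasing $E$ converges pointwise to a linear method $q$ satisfying (6).

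If $p(f_0)\ne\mathrm{IG}(f_0)$, suitable $v$ and $\varepsilon$ give $q\ne\mathrm{IG}$. If $p$ is determined by values on a set $X$, so is $q$. This reduces each converse to the linear case. The only other use of the axioms was the lattice indicator in the proof of Theorem 4.1, and there comparison gives $p(f)=p(0)=0$ directly. ∎

### A.5 PROOFS FOR SECTION 6

*Proof of Corollary 6.1.* If $x_r$ is the only negative entry, the vectors $e_i-e_r$ with $i\ne r$ form a pairwise basis with $m_i=x_i$. If $x_r$ is the only positive entry, use their negatives. Theorems 3.4 and 4.1 give the methods.

Otherwise, split the positive vertices into two nonempty groups, do the same for the negative vertices, and take the quotient by the rules within groups. For a group $g$, write $e_g$ for the common image of its vectors and $x_g$ for its total.

Let $t$ be a group with $|x_t|$ least, let $s$ be the other group of the same sign, and let $y,z$ be the remaining two. In the basis $u=e_t-e_s$, $a=e_y-e_s$, $b=e_z-e_s$, the factors in (1) are
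$$x_t,\qquad x_t+x_y,\qquad x_t+x_z,\qquad -x_s .$$
They are nonzero by general position, and the last three have sign opposite to the first. This is a split diamond. Apply Theorem 3.4 and Lemma A.9. ∎

*Proof of Corollary 6.2.* The components of $U$ are the blocks of $G$. Write $x=x^1+\dots+x^r$ accordingly. If $x$ is integral, each $x^k$ is an integer combination of the rules of its block. Methods for the blocks combine into one method: apply the $k$th to $z\mapsto f(x^1+\dots+x^{k-1}+z)$.

*Existence.* For a single edge $u$ with $x=cu$, put $\langle p(f),u\rangle=(f(cu)-f(0))/c$, or $0$ if $c=0$. This handles trees in both (i) and (ii).

For a cycle, choose signs so that its rules sum to zero, and write $x=\sum c_iu_i$ with integers $c_i$. If all $c_i$ are equal, then $x=0$ and we take $p=0$. Otherwise, group the rules with equal coefficients and let $w_a$ be the group sums. Example 3.2 applies to the $w_a$ within their span, with integer $m_i$.

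By Lemma A.8, UShap assigns to $w_a$ a nonnegative combination of differences $f(z+w_a)-f(z)$. Split each difference by walking from $z$ to $z+w_a$ through the rules of the group in a fixed order, and credit each rule with its own increment. The credits sum to zero around the cycle, so they define a linear functional on the span of the block. The resulting method is complete and preserves each rule.

*Impossibility in (i).* If $G$ is not a cactus, it contains three internally disjoint paths with common endpoints. Since $G$ is simple, at least two of them have interior vertices. So the vertices can be partitioned into four connected groups $s,t,y,z$ joined by edges $st,sy,ty,sz,tz$.

Take the quotient by the rules within groups, with the basis of the previous proof. Condition (1) defines an open cone of explicands, which is nonempty since $(\gamma,\alpha,\beta)=(-1,2,2)$ satisfies it. This cone contains an integer point in general position with no zero coordinate. By Lemma A.9, no count method exists there.

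*Impossibility in (ii).* If $G$ is not a tree, some component has dimension at least two. Take $x>0$ with coordinates linearly independent over $\mathbb Q$, so that it is in general position. The rules $e_i-e_j$ are already unimodular, and their cuts are rational functionals. If a finite method existed, the proof of Theorem 4.2 would give independent cuts $R_1,R_2$ with $R_1(x)/R_2(x)$ rational. This contradicts the choice of $x$.

*Restricted methods.* For any cover, some linear extension of the order places its two elements consecutively. Number the elements increasingly along this extension, starting with value $0$ at vertex $0$ and giving these two equal values. This defines $\ell_u$, and the numbering without the tie is positive on all rules. So $U$ is exposed and Proposition 4.3 applies. ∎
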